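# Model-Induced Regularization in Bayesian Matrix Factorization beyond Gaussian Priors and Variational Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian priors, the *variational Bayesian* (VB) estimator for matrix factorization is a reweighted singular value decomposition whose weights never exceed the *positive-part James-Stein* (PJS) estimator. This theorem of Nakajima and Sugiyama (2011), like the closed-form solutions that followed it, was derived from conjugacy. We show that the shrinkage requires neither Gaussian priors nor the VB approximation. The same PJS bound holds whenever one factor has a Gaussian scale mixture prior and the other has a rotation-invariant unimodal prior. If the first prior is only rotation-invariant, a PJS bound still holds, and we determine its optimal constant. For priors of bounded curvature we give two-sided bounds, which meet at the known exact solution in the homogeneous Gaussian case. We then treat the *exact* posterior mean, and find the least prior-free function of an observed singular value that bounds its weight. For a rank-$H$ model with noise variance $\sigma^2$, this function exceeds PJS by at most $\sqrt H\sigma$. All bounds are non-asymptotic. The matrix is assumed to be fully observed.

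**Keywords:** matrix factorization, variational Bayes, non-conjugate prior, posterior mean, positive-part James-Stein shrinkage, model-induced regularization

## 1. Introduction

In *matrix factorization* (MF), a noisy $L\times M$ matrix $V$ is explained by a product $BA^\top$ of two matrices with $H$ columns each, where $H\le L\le M$. Principal component analysis and reduced rank regression are standard instances. Bayesian MF is known to shrink singular values even when its priors are nearly flat, an effect called *model-induced regularization*. This paper asks how general that effect is.

### 1.1 Analytic Results for Gaussian Priors

Let $\gamma_h$ be the $h$-th largest singular value of $V$, and let $\sigma^2$ be the noise variance. We write the *positive-part James-Stein* (PJS) rule (James and Stein, 1961) as
$$\mathrm{PJS}_\chi(\gamma)=\max\{0,\ \gamma-\chi\sigma^2/\gamma\},\qquad \mathrm{PJS}_\chi(0)=0 .$$

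Nakajima and Sugiyama (2011, Theorem 2) considered Gaussian priors with variances $c_{a_h}^2$ and $c_{b_h}^2$ on the $h$-th columns, and a column-wise independent *variational Bayesian* (VB) posterior. They proved that the VB estimator keeps the singular vectors of $V$, and that its singular values satisfy
$$\mathrm{PJS}_M(\gamma_h)-\frac{\sigma^2\sqrt{M/L}}{c_{a_h}c_{b_h}}\ \le\ \widehat\gamma_h^{\rm VB}\ \le\ \mathrm{PJS}_M(\gamma_h).\tag{1}$$

Nakajima et al. (2013) obtained the exact solution, and showed that requiring independence only between $A$ and $B$ gives the same estimator. Nakajima et al. (2015) simplified the solution to $\widehat\gamma_h^{\rm VB}=\max\{0,\Phi(\gamma_h;L,M,1/(c_{a_h}c_{b_h}))\}$, where
$$\Phi(\gamma;l,m,\lambda)=\gamma-\sigma^2\left(\frac{l+m}{2\gamma}+\sqrt{\frac{(m-l)^2}{4\gamma^2}+\lambda^2}\right).\tag{2}$$
These are the closest results to ours. Their proofs use the fact that the VB posterior is Gaussian, which makes the free energy an explicit function of finitely many parameters.

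### 1.2 Non-Gaussian Priors and Exact Posteriors

Many MF methods use other priors. Examples are hierarchical Gaussian priors (Babacan et al., 2012), uniform priors on matrices with orthonormal columns (Hoff, 2007; Šmídl and Quinn, 2007), and sparse unimodal priors (Wang and Stephens, 2021). Concentration rates are available for VB with hierarchical priors (Alquier and Ridgway, 2020), but they do not describe the estimator at a given $V$.

For the *full-Bayesian* (FB) estimator, there is asymptotic theory for large samples (Aoyagi and Watanabe, 2005) and for large matrices (Miolane, 2017). Finite-sample minimaxity has been proved for specially designed priors (Matsuda and Komaki, 2015). Nakajima and Sugiyama (2011) compared FB with VB numerically for $L=M=H=1$. They found that VB shrinks more, and raised the concern that it may underfit. We know of no counterpart of Equation (1) for general priors, or for the FB estimator.

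### 1.3 Our Contribution

We first remove the Gaussian assumption from the VB analysis.

- The upper bound in Equation (1) holds unchanged for every Gaussian scale mixture on $A$ and every invariant unimodal prior on $B$. For an *arbitrary* invariant prior on $A$, it holds with $M-(H+h)/2$ in place of $M$ (Theorem 1). Both constants are optimal (Theorem 6).
- For priors of bounded curvature, the estimator is bounded on both sides, and the bounds reduce to the exact solution for homogeneous Gaussian priors (Theorem 2).
- For square matrices, PJS is the flat-prior limit for all invariant densities with a continuous peak at the origin (Theorem 3).
- A Frobenius-norm version of the PJS bound needs no invariance of the prior on $B$, and so covers entry-wise sparse priors (Theorem 4).

We then remove the VB approximation. The FB estimator obeys the PJS bound up to an additive term $\sqrt H\sigma$, and we identify its exact envelope (Theorem 5). For homogeneous Gaussian priors, each of the $H$ leading FB weights exceeds the VB weight by at most $\sqrt H\sigma$ (Corollary 1).

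In place of conjugacy we use symmetry, which fixes the posterior variance along rotations of a factor. This idea is borrowed from statistical physics, where it appears as the Ward identity and the classical Bogoliubov inequality (Mermin, 1967).

### 1.4 Organization

Section 2 defines the model, the priors, and the estimators. Section 3 states the bounds. Section 4 examines their sharpness through examples, and Section 5 concludes. All proofs are in the appendices.

## 2. Bayesian Matrix Factorization with General Priors

This section fixes the setting and the notation.

### 2.1 Formulation

We observe
$$V=U+\mathcal E,\qquad U=BA^\top,\qquad A\in\mathbb R^{M\times H},\quad B\in\mathbb R^{L\times H},$$
where $H\le L\le M$ and the entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$ variables. A singular value decomposition (SVD) of $V$ is written as
$$V=\sum_{h=1}^L\gamma_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\gamma_1\ge\dots\ge\gamma_L\ge0,\tag{3}$$
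and we put $\gamma_m=0$ for $L<m\le M$. We write $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$, $\|\cdot\|$ for the associated norm, and $\preceq$ for the positive semi-definite order.

### 2.2 Classes of Priors

The factors are a priori independent, with laws $\phi_A$ and $\phi_B$ that need not have densities. A probability measure is *log-concave* if it has a log-concave density on some affine subspace. We call the law of $X\in\mathbb R^{N\times H}$

- *invariant* if $OX$ has the same law as $X$ for every orthogonal $N\times N$ matrix $O$;
- *invariant unimodal* if it is a mixture of invariant log-concave probability measures;
- a *Gaussian scale mixture* (GSM) if the rows of $X$ are independent $\mathcal N_H(\mathbf 0,C)$ vectors given some random $C\succeq0$.

Each class contains the next one.

The GSM class includes the priors of Section 1.1. It also includes column-wise Student, horseshoe, and spike-and-slab priors, inverse-Wishart hierarchies, and products of independent standard Gaussian matrices. The invariant unimodal class further includes trace-norm priors and uniform priors on invariant convex bodies. The uniform prior on $\{A:A^\top A=I_H\}$ is invariant but not unimodal.

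### 2.3 Full-Bayesian MF (FBMF) and Variational Bayesian MF (VBMF)

The FB estimator is the posterior mean $\widehat U^{\rm FB}=\mathbb E[BA^\top\mid V]$. It exists for all priors.

A *VB posterior* is a global minimizer, over all product measures $r_A\otimes r_B$, of the free energy
$$F=\mathrm{KL}(r_A\|\phi_A)+\mathrm{KL}(r_B\|\phi_B)+\frac1{2\sigma^2}\mathbb E_{r_A\otimes r_B}\|V-BA^\top\|^2.\tag{4}$$
No parametric form is imposed on $r_A$ or $r_B$, and any mixing variables in the priors are integrated out. The corresponding *VB estimator* is $\widehat U^{\rm VB}=\mathbb E_{r_A\otimes r_B}[BA^\top]$.

All statements on VB are made under the following condition. It guarantees that these objects exist (Lemma 9), and it holds whenever both priors have densities.

**Assumption 1** *Under the priors, either $A$ and $B$ both have rank $H$ almost surely, or $\mathbb E[A^\top A]$ and $\mathbb E[B^\top B]$ are both finite and non-singular.*

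## 3. Analysis of Bayesian MF with General Priors

We treat VBMF in Sections 3.1–3.4, and FBMF in Section 3.5.

### 3.1 VBMF with Invariant Priors

Our main result on VB is the following (see Appendix B for the proof):

**Theorem 1** *Let $\phi_A$ be invariant and let $\phi_B$ be invariant unimodal. For every VB estimator there is an SVD (3) such that*
$$\widehat U^{\rm VB}=\sum_{h=1}^H\widehat\gamma^{\rm VB}_h\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\widehat\gamma^{\rm VB}_1\ge\dots\ge\widehat\gamma^{\rm VB}_H\ge0 .$$

*(i) If $\phi_A$ is a GSM, then*
$$\widehat\gamma_h^{\rm VB}\le\mathrm{PJS}_M(\gamma_h).\tag{5}$$

*(ii) Without further conditions on $\phi_A$,*
$$\widehat\gamma_h^{\rm VB}\le\mathrm{PJS}_{M-(H+h)/2}(\gamma_h).\tag{6}$$
*Moreover, if $\widehat U^{\rm VB}$ has rank $R\ge1$, then $\gamma_R^2>(M-R+1)\sigma^2$.*

The right-hand sides do not involve the priors. Hence heavy tails cannot remove the shrinkage, and neither can a data-dependent choice of the priors within these classes.

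### 3.2 VBMF with Priors of Bounded Curvature

A non-trivial lower bound requires an additional condition, because a prior may be concentrated arbitrarily close to the origin. Suppose that the priors have invariant densities $e^{-\psi_A}$ and $e^{-\psi_B}$, with twice continuously differentiable exponents satisfying
$$c_a^{-2}I\preceq\nabla^2\psi_A\preceq\kappa c_a^{-2}I,\qquad c_b^{-2}I\preceq\nabla^2\psi_B\preceq\kappa c_b^{-2}I\tag{7}$$
for some $\kappa\ge1$. For $N\in\{L,M\}$, define
$$N_-=N-H(1-\kappa^{-1}),\qquad N_+=N+H(\kappa-1).$$
The estimator is then bounded from both sides (see Appendix C for the proof):

**Theorem 2** *Assume Equation (7), and let $\lambda=1/(c_ac_b)$. For $h\le H$ with $\gamma_h>0$,*
$$\widehat\gamma_h^{\rm VB}\le\max\{0,\Phi(\gamma_h;L_-,M_-,\lambda)\},\tag{8}$$
$$\widehat\gamma_h^{\rm VB}\ge\mathrm{PJS}_{M_+}(\gamma_h)-\max\left\{\kappa\lambda\sigma^2,\ \frac{(M_+-M_-)\sigma}{\sqrt{M_-}}\right\}.\tag{9}$$
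*If $M-L\ge H(\kappa-\kappa^{-1})$, then also*
$$\widehat\gamma_h^{\rm VB}\ge\max\{0,\Phi(\gamma_h;L_+,M_+,\kappa\lambda)\}.\tag{10}$$

For $\kappa=1$, Equations (8) and (10) coincide and give the known solution for homogeneous Gaussian priors. For $\kappa>1$, they show that both shrinkage factors persist. Non-Gaussianity changes the trace-norm parameter $\lambda$ by at most the factor $\kappa$. It changes the PJS constant $M$ by at most $H(\kappa-1)$, however large $M$ is.

### 3.3 VBMF with Flat Priors

For square matrices, the flat limit can be found without any curvature or tail condition (see Appendix D for the proof):

**Theorem 3** *Let $L=M$. Let $A/c_a$ and $B/c_b$ have fixed invariant prior densities, each of which is continuous at the origin and attains its maximum there. Then every VB estimator has the SVD form in Theorem 1, and*
$$\lim_{c_ac_b\to\infty}\widehat\gamma_h^{\rm VB}=\mathrm{PJS}_M(\gamma_h)\qquad(h=1,\dots,H).$$

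### 3.4 VBMF with Sparse Loadings

Entry-wise sparse priors on $B$ are not invariant, and the estimator then need not share singular vectors with $V$. The PJS bound survives in an aggregated form (see Appendix E for the proof):

**Theorem 4** *Let $\phi_A$ be a GSM. Let $\phi_B$ be a mixture of log-concave probability measures, each symmetric under $B\mapsto-B$. Then*
$$\|\widehat U^{\rm VB}\|^2\le\sum_{h=1}^H\mathrm{PJS}_M(\gamma_h)^2.$$

Every product of symmetric unimodal priors on the entries of $B$ is such a mixture, since it is a mixture of uniform laws on centered boxes.

### 3.5 FBMF

Let $\theta$ follow the beta distribution with parameters $H/2$ and $(M-H)/2$, with $\theta=1$ if $H=M$. Define
$$K(\gamma)=\gamma\,\frac{\mathbb E[\theta e^{\theta\gamma^2/(2\sigma^2)}]}{\mathbb E[e^{\theta\gamma^2/(2\sigma^2)}]}=\sigma^2\frac{d}{d\gamma}\log{}_1F_1\!\left(\frac H2;\frac M2;\frac{\gamma^2}{2\sigma^2}\right),\tag{11}$$
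where ${}_1F_1$ is Kummer's function. In vector estimation, $K$ is the familiar generalized Bayes rule for the prior $\|\boldsymbol u\|^{H-M}$ on $\mathbb R^M$; the case $H=2$ is the prior of Stein (1974). It turns out to control the exact posterior mean of the MF model (see Appendix F for the proof):

**Theorem 5** *Let $\phi_A$ be invariant and let $\phi_B$ be invariant unimodal. Then*
$$\widehat U^{\rm FB}=\sum_{h=1}^L\widehat\gamma_h^{\rm FB}\boldsymbol\omega_{b_h}\boldsymbol\omega_{a_h}^\top,\qquad\widehat\gamma^{\rm FB}_h\ge0,\qquad\sum_{h:\gamma_h>0}\frac{\widehat\gamma^{\rm FB}_h}{\gamma_h}\le H .$$

*(i) If at least one of the two priors is a GSM, then*
$$\widehat\gamma_h^{\rm FB}\le K(\gamma_h)\le\mathrm{PJS}_M(\gamma_h)+\sqrt H\sigma.\tag{12}$$

*(ii) Without further conditions,*
$$\widehat\gamma_h^{\rm FB}\le\mathrm{PJS}_{M-h+1}(\gamma_h)+\sqrt{2H}\sigma.\tag{13}$$
*Moreover, whenever $h\le k<M$ and $\gamma_{k+1}<\gamma_h$,*
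$$\widehat\gamma_h^{\rm FB}\le\max\left\{0,\ \gamma_h-\sum_{m=k+1}^M\frac{\sigma^2\gamma_h}{\gamma_h^2-\gamma_m^2}\right\}+\sigma\sqrt{\frac{H\gamma_h^2}{\gamma_h^2-\gamma_{k+1}^2}}.\tag{14}$$

The largest singular value of the noise is of order $\sqrt M\sigma$. For $\gamma_h$ of that order, the PJS shrinkage is also of order $\sqrt M\sigma$, and it dominates the additive term in Equation (12) when $H\ll M$. Model-induced regularization of the PJS size is therefore a property of the Bayes posterior itself.

For Gaussian priors, the same argument also captures the trace-norm shrinkage (the proof is included in Appendix F):

**Corollary 1** *Let the entries of $A$ and $B$ be a priori independent $\mathcal N(0,c_a^2)$ and $\mathcal N(0,c_b^2)$ variables, respectively. For $h\le H$,*
$$\widehat\gamma_h^{\rm FB}\le\frac12\left(\widehat\gamma_h^{\rm VB}+\sqrt{(\widehat\gamma_h^{\rm VB})^2+4H\sigma^2}\right)\le\widehat\gamma_h^{\rm VB}+\sqrt H\sigma .$$

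This limits the excess shrinkage of VB on the leading $H$ components, uniformly in $L$, $M$, $V$, and the prior variances.

## 4. Illustration of Sharpness

We now look at examples that attain the bounds or mark their limits.

### 4.1 Extremal Priors

The bound (5) is approached by nearly flat Gaussian priors. The bound (6) and the first bound in Equation (12) are approached when $A$ is uniform on $\{A^\top A=I_H\}$ and $B$ has a nearly flat Gaussian prior. This gives the following (see Appendix G for the proof):

**Theorem 6** *Fix any $h\le H\le L\le M$. Neither the constant $M$ in Equation (5) nor the constant $M-(H+h)/2$ in Equation (6) can be increased. For every $V$ of rank one, the supremum of $\widehat\gamma_1^{\rm FB}$ over the priors of Theorem 5(i) equals $K(\gamma_1)$.*

### 4.2 Role of Unimodality

Let $H=1$ and $V\ne0$. Let $A$ and $B$ be uniform on spheres of radii $1$ and $\rho$. Both priors are invariant, and $\|BA^\top\|$ is constant.

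Restrict the priors to small fixed caps around the directions $\boldsymbol\omega_{a_1}$ and $\boldsymbol\omega_{b_1}$. The Kullback-Leibler cost of this trial distribution does not depend on $\rho$. Comparing free energies gives $\langle V,\widehat U^{\rm VB}\rangle\ge\rho\gamma_1/2-O(1)$, so the estimator diverges as $\rho\to\infty$. Thus unimodality cannot be dropped from Theorem 1.

### 4.3 Order of FBMF and VBMF

Let $H<L$, and let all singular values of $V$ equal $\gamma$. By symmetry and Theorem 5, $\widehat\gamma_h^{\rm FB}\le H\gamma/L$. With nearly flat Gaussian priors, however, $\widehat\gamma_1^{\rm VB}$ is close to $\mathrm{PJS}_M(\gamma)$, which is larger when $\gamma$ is large.

The order of the two estimators observed by Nakajima and Sugiyama (2011) for scalars can therefore be reversed for matrices. The example also shows that the lower bound in Equation (1) fails for FB.

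## 5. Conclusion

We have shown that PJS shrinkage in Bayesian MF follows from rotation invariance and unimodality of the priors. For VB, the known upper bound extends unchanged to Gaussian scale mixtures on $A$, and to all invariant priors on $A$ with the optimal constant $M-(H+h)/2$. The exact posterior mean obeys a PJS bound up to a term of order $\sqrt H\sigma$.

Some questions remain open. Our lower bounds for VB need either bounded curvature or the flat limit with $L=M$. We have no lower bound for FB, and Section 4.3 shows that a good one must involve several singular values. We do not claim that Equations (9), (13), and (14) are optimal. Finally, missing entries break the symmetry on which our proofs rest.

## Appendix A. Preliminaries

Dividing $V$ and $B$ by $\sigma$, we assume $\sigma=1$ in all proofs. All our classes of priors are closed under rotations, so we also take $V$ to be rectangular diagonal with $V_{hh}=\gamma_h$. The rows of $A$ and $B$, regarded as column vectors in $\mathbb R^H$, are denoted by $\alpha_m$ and $\beta_l$. A bar denotes a mean.

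We use three classical results.

- *Trace inequality* (von Neumann, 1937; Lewis, 1995). $\langle X,Y\rangle$ is at most the inner product of the ordered singular values of $X$ and $Y$. Equality holds if and only if $X$ and $Y$ have a simultaneous ordered SVD.
- *Prékopa's theorem* (Prékopa, 1973). Marginals of log-concave functions are log-concave. In particular, linear images of log-concave measures are log-concave.
- *Covariance bounds.* If a density $e^{-\psi}$ satisfies $0\prec T_1\preceq\nabla^2\psi\preceq T_2$ for constant matrices $T_1$ and $T_2$, then its covariance lies between $T_2^{-1}$ and $T_1^{-1}$. The lower bound is the Cramér-Rao inequality, and the upper bound is due to Brascamp and Lieb (1976).

The next lemma provides a substitute for the covariance matrix of a Gaussian posterior (see Appendix H.1 for the proof):

**Lemma 7** *Let $N\ge H$, and let $f\in C^2(\mathbb R^{N\times H})$ satisfy $f(OJ)=f(J)$ for all orthogonal $O$. For each $J$, there is a unique symmetric $H\times H$ matrix $\Sigma_f$ such that*
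$$\nabla f(J)=J\Sigma_f,\qquad\nabla^2f(J)[wz^\top,wz^\top]=z^\top\Sigma_fz\tag{15}$$
*for all $z\in\mathbb R^H$ and all unit vectors $w$ with $J^\top w=0$. It is linear in $f$, and $\Sigma_f\succeq0$ if $f$ is convex. Furthermore, for every skew-symmetric $\Xi$ and every $Y$,*
$$\nabla^2f(J)[\Xi J,Y]=\langle\Xi\nabla f(J),Y\rangle.\tag{16}$$

For $S\succ0$, the *$(J,S)$-tilt* of a probability measure $\phi$ on $\mathbb R^{N\times H}$ is
$$Z(J)^{-1}\exp\left(\langle J,X\rangle-\tfrac12\mathrm{tr}(XSX^\top)\right)\phi(dX).$$
The normalizer $Z$ is finite and smooth. The gradient and the Hessian of $\log Z$ are the mean and the covariance of the tilt.

For invariant $\phi$, we put $\Sigma=\Sigma_{\log Z}$, so that $\Sigma\succeq0$ and $\bar X=J\Sigma$. Each condition on the prior yields an inequality (see Appendix H.2 for the proof):

**Lemma 8** *The following hold under the $(J,S)$-tilt of $\phi$.*

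*(a) If $\phi$ is log-concave, then $\mathrm{Var}\langle Y,X\rangle\le\mathrm{tr}(YS^{-1}Y^\top)$ for all $Y$.*

*(b) If $\phi$ is invariant unimodal, then $\Sigma\preceq S^{-1}$, and hence $\Sigma S\Sigma\preceq\Sigma$.*

*(c) If $\phi$ is a GSM, then $\mathbb E[X^\top X]\succeq\bar X^\top\bar X+N\Sigma$.*

*(d) If $\phi$ has an invariant density $e^{-\psi}$ with $c^{-2}I\preceq\nabla^2\psi\preceq\kappa c^{-2}I$, then $\Sigma$ and the covariance of each row of $X$ lie between $(S+\kappa c^{-2}I)^{-1}$ and $(S+c^{-2}I)^{-1}$.*

VB posteriors are tilts of the priors (see Appendix H.3 for the proof):

**Lemma 9** *A VB posterior exists. For every VB posterior, $S_A=\mathbb E[A^\top A]$ and $S_B=\mathbb E[B^\top B]$ are finite and positive definite. The factor $r_A$ is the $(V^\top\bar B,S_B)$-tilt of $\phi_A$, and $r_B$ is the $(V\bar A,S_A)$-tilt of $\phi_B$.*

*Suppose that both priors are invariant, and let $\Sigma_A$ and $\Sigma_B$ be the matrices $\Sigma$ of these tilts. In suitable singular bases of $V$, the estimator $\widehat U^{\rm VB}$ is diagonal, with non-zero entries $\widehat\gamma_1\ge\dots\ge\widehat\gamma_R>0$, where $R\le H$. The rows of $\bar A$ and $\bar B$ with index larger than $R$ vanish. For $h,h'\le R$,*
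$$\bar\alpha_h=\gamma_h\Sigma_A\bar\beta_h,\qquad\bar\beta_h=\gamma_h\Sigma_B\bar\alpha_h,\qquad\bar\alpha_h^\top\bar\beta_{h'}=\widehat\gamma_h\delta_{hh'}.\tag{17}$$

## Appendix B. Proof of Theorem 1

Lemma 9 gives the SVD form. The bounds are trivial for $h>R$, so we fix $h\le R$.

Let $j_m$ be the $m$-th row of $J=V^\top\bar B$, and put $x_m=j_m^\top\bar\alpha_m$. By Equation (17), $x_m=\gamma_m\widehat\gamma_m>0$ for $m\le R$, and $x_m=0$ for $m>R$. The sequence $(x_m)$ is non-increasing.

Since $j_h=\gamma_h^2\Sigma_B\bar\alpha_h$, Lemma 8(b) applied to $r_B$ gives
$$j_h^\top S_Aj_h=\gamma_h^4\,\bar\alpha_h^\top\Sigma_BS_A\Sigma_B\bar\alpha_h\le\gamma_h^4\,\bar\alpha_h^\top\Sigma_B\bar\alpha_h=\gamma_h^2x_h.\tag{18}$$
It remains to bound the left-hand side from below.

**Part (i).** Equation (17) gives $\|\bar Aj_h\|^2=x_h^2$ and $j_h^\top\Sigma_Aj_h=x_h$. By Lemma 8(c),
$$j_h^\top S_Aj_h\ge x_h^2+Mx_h .$$
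Together with Equation (18), this gives $x_h\le\gamma_h^2-M$, which is Equation (5).

**Part (ii).** Put $z_{mn}=\alpha_m^\top j_n$, so that $j_h^\top S_Aj_h=\sum_{m=1}^M\mathbb Ez_{mh}^2$. For $m\ne h$, let $\Xi=e_me_h^\top-e_he_m^\top$ and
$$\xi=\langle\Xi J,A\rangle=z_{mh}-z_{hm}.$$
Equation (16) states that $\mathrm{Cov}(\xi,\langle Y,A\rangle)=\langle\Xi\bar A,Y\rangle$. The $m$-th row of $\Xi\bar A$ is $\bar\alpha_h$, and its $h$-th row is $-\bar\alpha_m$. Therefore,
$$\mathrm{Cov}(\xi,z_{mh})=x_h,\qquad\mathrm{Cov}(\xi,z_{hm})=-x_m,\qquad\mathrm{Var}\,\xi=x_h+x_m .$$
The Cauchy-Schwarz inequality yields $\mathbb Ez_{mh}^2\ge x_h^2/(x_h+x_m)$. Substituting this into Equation (18), we obtain
$$\gamma_h^2\ge\frac{\mathbb Ez_{hh}^2}{x_h}+\sum_{m\ne h}\frac{x_h}{x_h+x_m}.\tag{19}$$

The first term is at least $x_h$, because $\mathbb Ez_{hh}=x_h$. The summands with $m>H$ equal $1$, and those with $h<m\le H$ are at least $1/2$. Thus
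$$\gamma_h^2\ge x_h+M-H+\frac{H-h}2,$$
which is Equation (6).

For the last claim, recall that $r_A\propto\exp\big(\sum_mz_{mm}-\frac12\mathrm{tr}(AS_BA^\top)\big)\phi_A$. Changing the sign of $\alpha_h$ changes the sign of $z_{hh}$ and preserves everything else in this expression. Hence the law of $z_{hh}$ is $e^z$ times a symmetric measure. It follows that
$$x_h=\mathbb Ez_{hh}=\mathbb E[z_{hh}\tanh z_{hh}]<\mathbb Ez_{hh}^2 .$$
For $h=R$, the first term in Equation (19) thus exceeds $1$, and $M-R$ of the summands equal $1$. This gives $\gamma_R^2>M-R+1$. ■

## Appendix C. Proof of Theorem 2

We diagonalize $\Sigma_A$ and $\Sigma_B$ simultaneously, and then derive scalar inequalities.

**Step 1: Second moments.** For $m>H$, the $m$-th row of $V^\top\bar B$ vanishes, so $\mathrm{Cov}(\alpha_m)=\Sigma_A$ by Equation (15).

For $m\le H$, Lemma 8(d) places both $\mathrm{Cov}(\alpha_m)$ and $\Sigma_A$ between $T$ and $\kappa T$, where $T=(S_B+\kappa c_a^{-2}I)^{-1}$. Hence $\kappa^{-1}\Sigma_A\preceq\mathrm{Cov}(\alpha_m)\preceq\kappa\Sigma_A$. Summing over $m$, and treating $B$ in the same way, we have
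$$M_-\Sigma_A\preceq S_A-\bar A^\top\bar A\preceq M_+\Sigma_A,\qquad L_-\Sigma_B\preceq S_B-\bar B^\top\bar B\preceq L_+\Sigma_B.\tag{20}$$
Lemma 8(d) also gives
$$c_a^{-2}I\preceq\Sigma_A^{-1}-S_B\preceq\kappa c_a^{-2}I,\qquad c_b^{-2}I\preceq\Sigma_B^{-1}-S_A\preceq\kappa c_b^{-2}I.\tag{21}$$

**Step 2: Change of basis.** The matrix $\Sigma_A\Sigma_B$ is self-adjoint and positive for the inner product $p^\top\Sigma_Bp'$. For $h\le R$, put $p_h=\bar\alpha_h/\sqrt{\widehat\gamma_h}$ and $g_h=\gamma_h$. By Equation (17),
$$\Sigma_A\Sigma_Bp_h=g_h^{-2}p_h,\qquad p_h^\top\Sigma_Bp_{h'}=g_h^{-1}\delta_{hh'}.$$
Complete these vectors to an eigenbasis $p_1,\dots,p_H$ that satisfies the same relations with some $g_{R+1},\dots,g_H>0$.

Put $q_h=g_h\Sigma_Bp_h$, which equals $\bar\beta_h/\sqrt{\widehat\gamma_h}$ for $h\le R$. Let $P$ and $Q$ have columns $p_h$ and $q_h$. Let $G=\mathrm{diag}(g_1,\dots,g_H)$ and $\widehat\Gamma=\mathrm{diag}(\widehat\gamma_1,\dots,\widehat\gamma_H)$. Then
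$$P^\top Q=I,\qquad Q^\top\Sigma_AQ=P^\top\Sigma_BP=G^{-1},\qquad Q^\top\bar A^\top\bar AQ=P^\top\bar B^\top\bar BP=\widehat\Gamma .$$

Let $D(n)$ be the diagonal matrix with entries $d_h(n)=g_h-\widehat\gamma_h-n/g_h$. By Equation (20),
$$D(L_+)\preceq P^\top(\Sigma_A^{-1}-S_B)P\preceq D(L_-),\qquad D(M_+)\preceq Q^\top(\Sigma_B^{-1}-S_A)Q\preceq D(M_-).$$
With $W=(c_b/c_a)P^\top P$, Equation (21) now gives
$$\lambda W\preceq D(L_-),\qquad\lambda W^{-1}\preceq D(M_-),\tag{22}$$
$$D(L_+)\preceq\kappa\lambda W,\qquad D(M_+)\preceq\kappa\lambda W^{-1}.\tag{23}$$

**Step 3: Upper bound.** Note that $\Phi(g;l,m,\lambda)$ is the smaller root $y$ of
$$(g-y-l/g)(g-y-m/g)=\lambda^2.$$
By Equation (22), $d_h(L_-)$ and $d_h(M_-)$ are positive, and their product is at least $\lambda^2W_{hh}(W^{-1})_{hh}\ge\lambda^2$. Hence $\widehat\gamma_h\le\Phi(g_h;L_-,M_-,\lambda)$. This proves Equation (8) for $h\le R$, and it is trivial for $h>R$.

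**Step 4: Lower bounds in terms of $g_h$.** Put $\mu=\kappa\lambda$. The condition for Equation (10) means that $L_+\le M_-$. Under this condition, $D(L_+)\succeq D(M_-)\succ0$, so Equation (23) gives
$$D(M_+)\preceq\mu W^{-1}\preceq\mu^2D(L_+)^{-1}.$$
Thus $d_h(L_+)d_h(M_+)\le\mu^2$, which implies $\widehat\gamma_h\ge\Phi(g_h;L_+,M_+,\mu)$.

In the general case, put $\varepsilon=(M_+-M_-)/\sqrt{M_-}$ and $D=D(M_+)$. Since $d_h(M_-)>0$, we have $g_h>\sqrt{M_-}$, and therefore $D+\varepsilon I\succ0$. Since $D\preceq D(L_+)$, Equation (23) gives both $D\preceq\mu W$ and $D\preceq\mu W^{-1}$. Consequently,
$$2(D+\varepsilon I)^{-1}\succeq(\mu W+\varepsilon I)^{-1}+(\mu W^{-1}+\varepsilon I)^{-1}.$$
An eigenvalue $w$ of $W$ gives the right-hand side the eigenvalue
$$\frac{\mu u+2\varepsilon}{\mu^2+\varepsilon^2+\mu\varepsilon u},\qquad u=w+w^{-1}\ge2.$$
This expression is monotone in $u$. It equals $2/(\mu+\varepsilon)$ at $u=2$, and tends to $1/\varepsilon\in(0,\infty]$ as $u\to\infty$. It is thus at least $2/(\varepsilon+\max\{\mu,\varepsilon\})$. Hence $D\preceq\max\{\mu,\varepsilon\}I$, that is,
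$$\widehat\gamma_h\ge g_h-M_+/g_h-\max\{\mu,\varepsilon\}.$$

**Step 5: Vanishing components.** Both bounds in Step 4 are increasing in $g_h$, and $\widehat\gamma_h\ge0$. So Equations (9) and (10) follow once we show that $\gamma_h\le g_h$ for $R<h\le H$.

Consider $r_A'\propto e^{tq_h^\top\alpha_h}r_A$ and $r_B'\propto e^{tp_h^\top\beta_h}r_B$, and let $\delta$ denote the resulting change of a quantity. The last term of Equation (4) is bilinear in $(r_A,r_B)$, and $r_A,r_B$ are the tilts of Lemma 9. Therefore,
$$\delta F=\mathrm{KL}(r_A'\|r_A)+\mathrm{KL}(r_B'\|r_B)-\langle V,\delta\bar B\,\delta\bar A^\top\rangle+\tfrac12\mathrm{tr}(\delta S_A\,\delta S_B).$$

Both $r_A$ and $r_B$ are symmetric under a sign change of the $h$-th row, and these rows have covariances $\Sigma_A$ and $\Sigma_B$. Hence $\delta S_A$ and $\delta S_B$ are $O(t^2)$, and each divergence equals $t^2/(2g_h)+o(t^2)$. Also,
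$$\delta\bar A=\frac t{g_h}e_hp_h^\top+O(t^2),\qquad\delta\bar B=\frac t{g_h}e_hq_h^\top+O(t^2).$$
We obtain $0\le\delta F=t^2(1/g_h-\gamma_h/g_h^2)+o(t^2)$, which gives $\gamma_h\le g_h$. ■

## Appendix D. Proof of Theorem 3

The SVD form follows from Lemma 9. The map $(A,B)\mapsto(sA,B/s)$ preserves $U$, so we may assume $c_a=c_b=c$. Let $\varphi_A$ and $\varphi_B$ be the two fixed densities.

Consider product measures $r$ whose factors have finite second moments and finite differential entropy $\mathrm{Ent}$. Every VB posterior is of this kind, because its factors have bounded densities and finite second moments. Up to a constant, $F=\mathcal L_c(r)-\langle V,\bar U\rangle$, where
$$\mathcal L_c(r)=\mathcal L_\infty(r)+\mathbb E\log\frac{\varphi_A(0)\varphi_B(0)}{\varphi_A(A/c)\varphi_B(B/c)},$$
$$\mathcal L_\infty(r)=\tfrac12\mathrm{tr}(S_AS_B)-\mathrm{Ent}(r_A)-\mathrm{Ent}(r_B).$$
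For $0<c\le\infty$, define a convex function on $\mathbb R^H$ by
$$\Psi_c(y)=\sup_r\Big\{\sum_{h=1}^Hy_h\bar U_{hh}-\mathcal L_c(r)\Big\}.$$
The function $\Psi_\infty$ does not depend on the priors.

We first check that $\Psi_\infty$ is finite. Put $\tau=\mathrm{tr}(S_AS_B)=\mathbb E\|U\|^2$. The Gaussian bound on entropy and the arithmetic-geometric mean inequality give
$$\mathrm{Ent}(r_A)+\mathrm{Ent}(r_B)\le\tfrac M2\log\det(S_AS_B)+\text{const}\le\tfrac{MH}2\log\tau+\text{const}.$$
This is where $L=M$ is used. Finiteness follows because $|\bar U_{hh}|\le\sqrt\tau$.

Next, $\Psi_c\to\Psi_\infty$ pointwise. Indeed, $\mathcal L_c\ge\mathcal L_\infty$, and $\mathcal L_c(r)\to\mathcal L_\infty(r)$ for every compactly supported $r$. Such $r$ suffice in the supremum defining $\Psi_\infty$, since conditioning on growing balls recovers the moments and the entropies in the limit.

By invariance and the trace inequality, a VB posterior attains the supremum in $\Psi_c$ at $y=(\gamma_1,\dots,\gamma_H)$. Hence $(\widehat\gamma_1,\dots,\widehat\gamma_H)\in\partial\Psi_c(y)$. When finite convex functions converge pointwise to a finite limit, their subdifferentials at $y$ eventually lie in any neighborhood of that of the limit (Rockafellar, 1970, Theorem 24.5). It therefore suffices to identify $\partial\Psi_\infty(y)$.

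Apply the preceding paragraph to Gaussian priors. Theorem 2 with $\kappa=1$ then shows that $(\mathrm{PJS}_M(y_h))_h\in\partial\Psi_\infty(y)$ for every ordered non-negative $y$. Since $\Psi_\infty$ is invariant under signed permutations, the map
$$\zeta(y)=\big(\mathrm{sign}(y_h)\,\mathrm{PJS}_M(|y_h|)\big)_h$$
is a continuous selection of $\partial\Psi_\infty$ on $\mathbb R^H$.

For any $\xi\in\partial\Psi_\infty(y)$, monotonicity of the subdifferential gives $(\zeta(y+tv)-\xi)^\top v\ge0$ for all $v$ and all $t>0$. Letting $t\to0$ shows that $\xi=\zeta(y)$. ■

## Appendix E. Proof of Theorem 4

Let $J=V\bar A$, and let $\mathcal S$ be the operator $Y\mapsto YS_A$. Consider one symmetric log-concave component of $\phi_B$. Its $(0,S_A)$-tilt has mean zero. The mean of its $(J,S_A)$-tilt is therefore $Y=\mathcal CJ$, where $\mathcal C$ is the average over $t\in[0,1]$ of the covariance operators of its $(tJ,S_A)$-tilts.

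By Lemma 8(a), $0\preceq\mathcal C\preceq\mathcal S^{-1}$, and so
$$\langle Y,\mathcal SY\rangle\le\langle J,Y\rangle .$$
The set of $Y$ satisfying this inequality is closed and convex. It therefore contains $\bar B$, which is a mixture of such means. Thus $\mathrm{tr}(\bar BS_A\bar B^\top)\le\langle V,\widehat U\rangle$.

Since $\bar A=V^\top\bar B\Sigma_A$, we have $\widehat U=\Pi V$ with $\Pi=\bar B\Sigma_A\bar B^\top\succeq0$. Lemma 8(c) gives $\mathrm{tr}(\bar BS_A\bar B^\top)\ge\|\widehat U\|^2+M\,\mathrm{tr}\,\Pi$. Combining the two inequalities, we have
$$\|\widehat U\|^2\le\sum_{l=1}^L(\gamma_l^2-M)\Pi_{ll}\le\sum_{l=1}^L\mathrm{PJS}_M(\gamma_l)\widehat U_{ll}\le\|\widehat U\|\Big(\sum_{h=1}^H\mathrm{PJS}_M(\gamma_h)^2\Big)^{1/2}.$$
The last step uses the trace inequality and $\mathrm{rank}\,\widehat U\le H$. ■

## Appendix F. Proof of Theorem 5 and Corollary 1

In this appendix, $\mathbb E$ refers to the Bayes posterior. Let
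$$f(V)=\log\int\exp\left(\langle V,BA^\top\rangle-\tfrac12\|BA^\top\|^2\right)\phi_A(dA)\phi_B(dB).$$
This function is smooth. Its gradient is $\widehat U=\widehat U^{\rm FB}$, and its Hessian is the posterior covariance of $U$.

By invariance, $\widehat U(O_1VO_2)=O_1\widehat U(V)O_2$ for orthogonal $O_1$ and $O_2$. Taking diagonal sign matrices shows that $\widehat U$ is diagonal, with entries $\widehat\gamma_h=\partial f/\partial\gamma_h$.

By continuity, we may assume that $\gamma_1,\dots,\gamma_L$ are positive and distinct. Put $\pi_h=\widehat\gamma_h/\gamma_h$, and put $\pi_m=\widehat\gamma_m=0$ for $m>L$. We will repeatedly use the fact that
$$y^2\le gy+a\ \text{ with } a\ge0\quad\text{implies}\quad y\le\max\{0,g\}+\sqrt a.\tag{24}$$

**Step 1: Off-diagonal moments.** For $m\ne h$, let $\Xi=e_he_m^\top-e_me_h^\top$, of the size that each product requires. Then
$$\gamma_hV\Xi-\gamma_m\Xi V=(\gamma_h^2-\gamma_m^2)e_he_m^\top,$$
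where the second term is omitted if $m>L$. By equivariance, the derivative of $\widehat U$ in this direction is $\gamma_h\widehat U\Xi-\gamma_m\Xi\widehat U$. Its $(h,m)$ entry gives
$$w_{hm}:=\mathbb EU_{hm}^2=\frac{\gamma_h\widehat\gamma_h-\gamma_m\widehat\gamma_m}{\gamma_h^2-\gamma_m^2}=\pi_h+\gamma_m^2\,\frac{\pi_h-\pi_m}{\gamma_h^2-\gamma_m^2}.\tag{25}$$
This is the usual derivative formula for spectral estimators (see Candès et al., 2013).

**Step 2: An upper bound for each row.** Condition on $A$ and on the log-concave component from which $B$ is drawn. Write $A=OT$, where $O^\top O=I_H$ and $T$ is square. Put $X=BT^\top$, so that $U=XO^\top$.

The conditional prior of $X$ is invariant and log-concave, and the conditional posterior is its $(VO,I_H)$-tilt. By Lemma 8(b), the conditional mean of $U$ is $V\Pi$, where $\Pi=O\Sigma O^\top$ satisfies $0\preceq\Pi\preceq I$ and $\mathrm{tr}\,\Pi\le H$. Hence, for $h\le L$,
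$$\pi_h=\mathbb E\Pi_{hh}\ge0,\qquad\sum_{m}\pi_m\le H .$$

By Lemma 8(a), the conditional covariance of each row of $U$ has trace at most $H$. The conditional mean of $\sum_mU_{hm}^2$ is therefore at most $\gamma_h^2(\Pi^2)_{hh}+H\le\gamma_h^2\Pi_{hh}+H$. Taking expectations, and using $\mathrm{Var}\,U_{hh}=\partial\widehat\gamma_h/\partial\gamma_h$, we obtain
$$\sum_{m=1}^M\mathbb EU_{hm}^2=\frac{\partial\widehat\gamma_h}{\partial\gamma_h}+\widehat\gamma_h^2+\sum_{m\ne h}w_{hm}\le\gamma_h\widehat\gamma_h+H.\tag{26}$$
Every term in the middle expression is non-negative. Steps 1 and 2 do not use the ordering of the $\gamma_h$.

**Step 3: Part (ii).** For $m>h$, we have $w_{hm}\ge\pi_h-\pi_m$. This follows from Equation (25) if $\pi_m\le\pi_h$, and from $w_{hm}\ge0$ otherwise. Thus $\sum_{m>h}w_{hm}\ge(M-h+1)\pi_h-H$, and Equation (26) gives
$$\widehat\gamma_h^2\le\Big(\gamma_h-\frac{M-h+1}{\gamma_h}\Big)\widehat\gamma_h+2H .$$
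Equation (13) follows from Equation (24).

Similarly, Equation (25) and $\sum_m\pi_m\le H$ give
$$\sum_{m>k}w_{hm}\ge\widehat\gamma_h\sum_{m>k}\frac{\gamma_h}{\gamma_h^2-\gamma_m^2}-\frac{H\gamma_{k+1}^2}{\gamma_h^2-\gamma_{k+1}^2}.$$
Equations (26) and (24) then yield Equation (14).

**Step 4: Part (i).** Condition on the mixing matrix of the GSM factor and on the other factor. Then $U$ has, a priori, independent and identically distributed centered Gaussian rows or columns. For diagonal $V$, the Gaussian integral in $e^{f}$ is the exponential of an affine function of $(\gamma_1^2,\dots,\gamma_L^2)$.

Mixtures of log-convex functions are log-convex. Hence $f$ is a symmetric convex function of $(\gamma_1^2,\dots,\gamma_L^2)$, with partial derivatives $\pi_h/2$. It follows that $(\pi_h-\pi_m)(\gamma_h^2-\gamma_m^2)\ge0$, and that $\pi_h$ is non-decreasing in $\gamma_h$. Therefore,
$$w_{hm}\ge\pi_h\quad(m\ne h),\qquad\frac{\partial\widehat\gamma_h}{\partial\gamma_h}\ge\pi_h.\tag{27}$$

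Fix the other diagonal entries of $V$, and write $y(t)$ for $\widehat\gamma_h$ at $\gamma_h=t$. Then $y(0)=0$, because $f$ is even in $\gamma_h$. Equations (26) and (27), together with continuity, give
$$y'+y^2+\frac{M-1}{t}\,y\le ty+H\qquad(t>0).\tag{28}$$

By Kummer's equation, $z(t)={}_1F_1(H/2;M/2;t^2/2)$ satisfies $z''+(M-1)z'/t=tz'+Hz$. Thus $K=z'/z$ satisfies Equation (28) with equality, and $K(0)=0$. Subtracting the two relations shows that
$$t^{M-1}\exp\Big(-\frac{t^2}2+\int_0^t(y+K)\Big)\,\big(y(t)-K(t)\big)$$
is non-increasing. It vanishes at $t=0$, and so $y\le K$.

By Equation (11), $K(t)/t$ is the mean of $\theta$ under an exponential tilt that increases with $t$. It is thus non-decreasing, which means that $K'\ge K/t$. Hence $K^2\le(t-M/t)K+H$, and Equation (24) completes the proof of Equation (12).

**Step 5: Corollary 1.** We may assume that $\widehat\gamma_h>0$. Integration by parts in $\beta_h$ and in $\alpha_h$ under the posterior density gives
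$$\sum_{m=1}^M\mathbb EU_{hm}^2+\frac{\mathbb E\|\beta_h\|^2}{c_b^2}=\gamma_h\widehat\gamma_h+H=\sum_{l=1}^L\mathbb EU_{lh}^2+\frac{\mathbb E\|\alpha_h\|^2}{c_a^2}.$$
By Equation (27) and $w_{lh}=w_{hl}$, the two sums are at least $\widehat\gamma_h^2+M\pi_h$ and $\widehat\gamma_h^2+L\pi_h$, respectively. With $\eta=\widehat\gamma_h-H/\widehat\gamma_h$, we obtain
$$\gamma_h-\eta-\frac M{\gamma_h}\ge\frac{\mathbb E\|\beta_h\|^2}{c_b^2\widehat\gamma_h},\qquad\gamma_h-\eta-\frac L{\gamma_h}\ge\frac{\mathbb E\|\alpha_h\|^2}{c_a^2\widehat\gamma_h}.$$
Since $\widehat\gamma_h=\mathbb E[\alpha_h^\top\beta_h]$, the Cauchy-Schwarz inequality shows that the product of the right-hand sides is at least $(c_ac_b)^{-2}$. As in Step 3 of Appendix C, it follows that
$$\eta\le\Phi\big(\gamma_h;L,M,1/(c_ac_b)\big)\le\widehat\gamma_h^{\rm VB},$$
where the last inequality is Equation (10) with $\kappa=1$. Solving for $\widehat\gamma_h$ proves the corollary. ■

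## Appendix G. Proof of Theorem 6

The constant in Equation (5) is optimal by Theorem 2 with $\kappa=1$ and $\lambda\to0$.

For the other two claims, let $\phi_A$ be uniform on $\{A^\top A=I_H\}$, and let $B$ have independent $\mathcal N(0,c^2)$ entries. Put $s=c^2/(1+c^2)$.

**FB estimator.** Let $V$ have rank one. Integrating out $B$ shows that $e^{f(V)}$ is proportional to the prior mean of $\exp(s\gamma_1^2\|\alpha_1\|^2/2)$. Under the prior, $\|\alpha_1\|^2$ has the law of $\theta$. Hence $\widehat\gamma_1^{\rm FB}=\sqrt s\,K(\sqrt s\,\gamma_1)$, which tends to $K(\gamma_1)$ as $c\to\infty$.

**VB estimator.** Fix $v_1\ge\dots\ge v_H>0$, and put $v_m=0$ for $m>H$. Take $\gamma_m=tv_m$ and $c=t^2$, and let $t\to\infty$.

Since $S_A=I_H$, we have $\bar B=sV\bar A$ and $\widehat U=sV\bar A\bar A^\top$. Minimizing over $r_B$ reduces the free energy to
$$\mathrm{KL}(r_A\|\phi_A)-\frac{st^2}2\sum_{i=1}^Hv_i^2\rho_i^2+\text{const},\qquad\rho_i=\|\bar\alpha_i\|\le1 .$$
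Compare the minimizer with $\phi_A$ conditioned on an arbitrarily small fixed neighborhood of $A_0=(I_H,0)^\top$. The divergence of this trial distribution does not depend on $t$, so $\rho_i\to1$ for every $i\le H$.

Since $\widehat U$ is diagonal, $\bar\alpha_1,\dots,\bar\alpha_H$ are orthogonal, and $\widehat\gamma_i=s\gamma_i\rho_i^2$. Multiplying $A$ and $B$ on the right by a common orthogonal matrix preserves the priors and $U$. We may thus assume that $\bar\alpha_i=\rho_ie_i$. By Lemma 9,
$$r_A\propto\exp\Big(t^2\sum_{i=1}^Hk_iA_{ii}\Big)\phi_A,\qquad k_i=sv_i^2\rho_i\to v_i^2 .$$
This is a concentrated matrix von Mises-Fisher distribution (Khatri and Mardia, 1977). Its exponent has a unique maximum at $A_0$.

Near $A_0$, write $A=e^\Xi A_0$ with $\Xi$ skew-symmetric and zero in its lower right $(M-H)\times(M-H)$ block. The entries $\Xi_{mi}$ with $i\le H$ and $m>i$ are local coordinates, and
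$$A_{ii}=1-\frac12\sum_{m\ne i}\Xi_{mi}^2+O(\|\Xi\|^3).$$
With $k_m=0$ for $m>H$, the quadratic part of the exponent is
$$-\frac{t^2}2\sum_{i\le H}\sum_{m>i}(k_i+k_m)\Xi_{mi}^2 ,$$
which is non-degenerate. Laplace's method on this compact manifold applies uniformly for $(k_i)$ near $(v_i^2)$. It gives
$$t^2(1-\rho_h)=t^2\,\mathbb E[1-A_{hh}]\to\frac12\sum_{m\ne h}\frac1{v_h^2+v_m^2}.$$
Since $t^2(1-s)\to0$, we conclude that
$$\gamma_h(\gamma_h-\widehat\gamma_h)=t^2v_h^2(1-s\rho_h^2)\to\sum_{m\ne h}\frac{v_h^2}{v_h^2+v_m^2}.$$

Choose $v_h=\dots=v_H=1$ and $v_1=\dots=v_{h-1}=v\ge1$. The limit is then
$$M-\frac{H+h}2+\frac{h-1}{1+v^2}.$$
For any $\chi>M-(H+h)/2$, taking $v$ and then $t$ large gives $\widehat\gamma_h>\mathrm{PJS}_\chi(\gamma_h)$. ■

## Appendix H. Proof of Lemmas

This appendix proves the three lemmas of Appendix A.

### H.1 Proof of Lemma 7

Invariance gives $\nabla f(OJ)=O\nabla f(J)$. Differentiating along $O=e^{t\Xi}$ yields Equation (16).

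Suppose first that a unit vector $w$ with $J^\top w=0$ exists. Define $\Sigma_f$ by the second relation in Equation (15). The definition does not depend on $w$, because any two such vectors are exchanged by a reflection that fixes $J$.

The reflection $I-2ww^\top$ also fixes $J$, so $w^\top\nabla f(J)=0=w^\top J\Sigma_f$. For $u\perp w$, apply Equation (16) with $\Xi=wu^\top-uw^\top$ and $Y=wz^\top$. Since $\Xi J=w(J^\top u)^\top$, we obtain $u^\top J\Sigma_fz=u^\top\nabla f(J)z$. Hence $\nabla f(J)=J\Sigma_f$. If $f$ is convex, then $\Sigma_f\succeq0$ by its definition.

Otherwise, $J$ is square and invertible, and we must put $\Sigma_f=J^{-1}\nabla f(J)$. We have $\langle\nabla f(J),\Xi J\rangle=0$ for all skew-symmetric $\Xi$, so $J\Sigma_fJ^\top=\nabla f(J)J^\top$ is symmetric. If $f$ is convex, then for every unit vector $u$,
$$0=f(J-2uu^\top J)-f(J)\ge-2u^\top J\Sigma_fJ^\top u .$$
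Thus $\Sigma_f\succeq0$. Uniqueness and linearity are clear in both cases. ■

### H.2 Proof of Lemma 8

For symmetric $T$, the function $Q_T(J)=\frac12\mathrm{tr}(JTJ^\top)$ has $\Sigma_{Q_T}=T$.

(a) We have
$$Z(J)e^{-Q_{S^{-1}}(J)}=\int\exp\left(-\tfrac12\|(X-JS^{-1})S^{1/2}\|^2\right)\phi(dX).$$
This is log-concave in $J$ by Prékopa's theorem. Hence $Q_{S^{-1}}-\log Z$ is convex, which is the claim.

(b) If $\phi$ is invariant and log-concave, Lemma 7 applied to $Q_{S^{-1}}-\log Z$ gives $\Sigma\preceq S^{-1}$.

In general, the tilt of a mixture is a mixture of the tilts of its components, with modified weights. By Equation (15), $\Sigma$ is characterized by $\bar X=J\Sigma$ together with $\mathbb E[X^\top ww^\top X]=\Sigma$ for unit vectors $w\in\ker J^\top$. Both relations are linear in the measure. So $\Sigma$ is the corresponding average of the matrices of the components, and $\Sigma\preceq S^{-1}$.

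Finally, $S^{1/2}\Sigma S^{1/2}$ has its eigenvalues in $[0,1]$, and therefore dominates its square. This gives $\Sigma S\Sigma\preceq\Sigma$.

(c) Given the mixing matrix $C$, the tilt is Gaussian with mean $J\Sigma_C$. Its rows are independent with common covariance
$$\Sigma_C=C^{1/2}(I+C^{1/2}SC^{1/2})^{-1}C^{1/2}.$$
As in (b), $\Sigma=\mathbb E\Sigma_C$. Therefore,
$$\mathbb E[X^\top X]=\mathbb E[(J\Sigma_C)^\top J\Sigma_C]+N\Sigma\succeq\bar X^\top\bar X+N\Sigma .$$

(d) Put $T_-=(S+\kappa c^{-2}I)^{-1}$ and $T_+=(S+c^{-2}I)^{-1}$. For every $J$, the covariance bounds of Appendix A give
$$\mathrm{tr}(YT_-Y^\top)\le\mathrm{Var}\langle Y,X\rangle\le\mathrm{tr}(YT_+Y^\top).$$
This proves the claim for the rows. It also shows that $\log Z-Q_{T_-}$ and $Q_{T_+}-\log Z$ are convex, so Lemma 7 gives $T_-\preceq\Sigma\preceq T_+$. ■

### H.3 Proof of Lemma 9

The free energy is finite when the priors are conditioned on large balls. Its three terms are non-negative and weakly lower semi-continuous, and the divergences have weakly compact sublevel sets. Hence a minimizer exists.

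By the Gibbs variational principle, every minimizer satisfies
$$r_A(dA)\propto\exp\left(-\tfrac12\mathbb E_{r_B}\|V-BA^\top\|^2\right)\phi_A(dA),\tag{29}$$
and similarly for $r_B$. At this stage, the exponent may take the value $-\infty$.

In the first case of Assumption 1, $F<\infty$ implies that $\mathbb E_{r_B}\|BA^\top\|^2<\infty$ for some $A$ of rank $H$. Thus $S_B$ is finite, and so is $S_A$ by the same argument. In the second case, they are finite because $r_A$ and $r_B$ have bounded densities with respect to the priors.

The exponent in Equation (29) is therefore finite, and each factor has the same null sets as its prior. Assumption 1 then gives $S_A,S_B\succ0$. Expanding the square in Equation (29) identifies the tilts.

Now let both priors be invariant. Rotating $r_A$ and $r_B$ changes $F$ only through the term $-\langle V,\widehat U\rangle$. Hence $\langle V,\widehat U\rangle\ge\langle V,O_1\widehat UO_2\rangle$ for all orthogonal $O_1$ and $O_2$, and equality holds in the trace inequality. So $V$ and $\widehat U=\bar B\bar A^\top$ have a simultaneous ordered SVD.

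In these bases, the identities $\bar A=V^\top\bar B\Sigma_A$ and $\bar B=V\bar A\Sigma_B$ give Equation (17) for all indices up to $L$. They also give $\bar\alpha_m=0$ for $m>L$. For $R<m\le L$, we have
$$0=\bar\alpha_m^\top\bar\beta_m=\gamma_m\bar\beta_m^\top\Sigma_A\bar\beta_m .$$
Since $\Sigma_A\succeq0$, this implies $\bar\alpha_m=\gamma_m\Sigma_A\bar\beta_m=0$, and then $\bar\beta_m=0$. ■
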